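\documentclass{article}
\usepackage{amsmath,amssymb,bm,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\sw}{\sum\nolimits^{*}}
\newcommand{\ITT}{\mathit{ITT}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{An Elementary Proof of Consistency for Estimators of Sample Complier Average Causal Effects under Complete Randomization and Rerandomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an experiment with non-compliance, the average effect on the compliers in the sample is estimated by a ratio of two intention-to-treat estimators. Zhong, Johansson and Zhang showed that the regression adjusted ratio is consistent under Mahalanobis distance based rerandomization. The existing proofs draw on the asymptotic theory of rerandomization, which rests on a multivariate finite population central limit theorem. We give a short proof that uses no limit theorem. Its starting point is that swapping a random treated unit with a random control unit preserves complete randomization. Applied to two functions of the covariate imbalance, this fact bounds the acceptance probability from below, and second moments do the rest. The proof also covers the Wald estimator, gives the rate $n^{-1/2}$, and needs fewer assumptions than the original theorems.
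\end{abstract}

\section{Introduction}

When some units in a randomized experiment do not take the treatment assigned to them, one can still estimate the average effect on those who follow their assignment \citep{Angrist1996}. If attention is confined to the units in the experiment, this estimand is the sample complier average causal effect (sample CACE).

\citet{Zhong2023a} prove two consistency theorems for the sample CACE. Their Theorem 1 concerns the Wald estimator under complete randomization (CRE), and follows from Chebyshev's inequality. Their Theorem 2, which is our main subject, concerns the regression adjustment estimator under the Mahalanobis distance based rerandomization (ReM) of \citet{Morgan2012}, with CRE as a special case. Related results under CRE are given by \citet{Zhong2023b}, \citet{Ren2024}, \citet{Aronow2024} and \citet{Kakehi2026}.

The difficulty with ReM is that it conditions on the event that the covariate imbalance is below a threshold. One has to know that the probability of this event does not tend to zero. Markov's inequality does not show this, because the threshold is usually far below the mean imbalance. \citet{Zhong2023a} treat the probability as a fixed number in their Lemma 1, and their proof of Theorem 2 invokes Lemma A5 of \citet{LiDing2020}. A later version of the result \citep[Theorem 7]{Zhong2024} builds on the limit distributions in \citet{LiDing2020}. In the underlying theory, the acceptance probability comes from the multivariate finite population central limit theorem \citep{Hajek1960,LiDing2017,LiDingRubin2018}, or from a Berry--Esseen bound \citep{WangLi2022}. We know of no earlier proof for a fixed threshold that avoids normal approximation.

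In this paper we replace normal approximation by a single Taylor expansion. The resulting proof is self-contained: apart from linear algebra, it uses only Taylor's formula and the inequalities of Markov and Jensen. The new step is the proof of Lemma~\ref{lem:accept}. The swap on which it is based is the usual exchangeable pair for sampling without replacement \citep{Stein1986}, and its test function is borrowed from the barrier in Hopf's lemma \citep[Lemma 3.4]{GT2001}. The other devices are familiar. Dividing by the acceptance probability, bounding a fitted variance by a total variance, and subtracting the complier effect from the outcome all appear in \citet{Zhong2023a}. The last of these goes back to \citet{AR1949}; see also \citet{LiDing2017}.

Section 2 sets out the notation. Section 3 describes the two designs and states two lemmas about them. Section 4 states the consistency theorems, and Section 5 discusses their scope. All proofs are in the Appendix.

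\section{Sample Complier Average Causal Effect}

There are $n$ units, of which $n_z$ are assigned to arm $z\in\{0,1\}$. Unit $i$ has assignment $Z_i$ and covariates $\bm{x}_i\in\mathbb{R}^K$. If assigned to arm $z$, it receives treatment $W_i(z)\in\{0,1\}$ and has outcome $Y_i(z)$. Thus our $Y_i(z)$ is the quantity written $Y_i(z,W_i(z))$ by \citet{Zhong2023a}. Only $\bm{Z}=(Z_1,\dots,Z_n)$ is random, and limits are taken along a sequence of finite populations with $n\to\infty$.

We assume monotonicity, $W_i(1)\geq W_i(0)$, and the exclusion restriction, by which $Y_i(1)=Y_i(0)$ whenever $W_i(1)=W_i(0)$. A complier is a unit with $W_i(z)=z$ for both $z$. For any variable $O$ with potential values $O_i(z)$, put
\[
\overline{O}(z)=\frac1n\sum_{i=1}^n O_i(z),\qquad
\mathbb{S}_{O_z}^2=\frac1{n-1}\sum_{i=1}^n\bigl(O_i(z)-\overline{O}(z)\bigr)^2,
\]
and let $\ITT_O=\overline{O}(1)-\overline{O}(0)$ be its intention-to-treat effect. The fraction of compliers is $p=\ITT_W$, and the sample CACE, which is the mean of $Y_i(1)-Y_i(0)$ over the compliers, is $\tau=\ITT_Y/p$. Consequently the variable
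\[
A_i(z)=Y_i(z)-\tau W_i(z)
\]
has $\ITT_A=0$.

\section{Complete Randomization and Rerandomization}

For vectors $\bm{v}_1,\dots,\bm{v}_n$, write $\overline{\bm{v}}$ for their mean and $\overline{\bm{v}}_z$ for their mean over arm $z$. Let $\bm{S}_{\bm{xx}}$ be the covariance matrix of the $\bm{x}_i$, with divisor $n-1$. Under CRE, $\bm{Z}$ is uniform on the assignments with $n_1$ treated units. The symbols $\Pr$ and $\E$ always refer to this distribution. ReM with a fixed threshold $a\in(0,\infty]$ is CRE conditioned on the event $\mathcal{A}=\{M\leq a\}$, where
\[
M=\frac n4(\overline{\bm{x}}_1-\overline{\bm{x}}_0)^{\top}\bm{S}_{\bm{xx}}^{-1}(\overline{\bm{x}}_1-\overline{\bm{x}}_0).
\]
For CRE itself we take $\mathcal{A}$ to be the sure event, which corresponds to $a=\infty$.

The standardized covariates $\bm{u}_i=\{(n-1)\bm{S}_{\bm{xx}}\}^{-1/2}(\bm{x}_i-\overline{\bm{x}})$ satisfy
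\begin{equation}\label{eq:std}
\sum_i\bm{u}_i=\bm{0},\qquad \sum_i\bm{u}_i\bm{u}_i^{\top}=\bm{I}_K,\qquad \sum_i\|\bm{u}_i\|^2=K.
\end{equation}

\begin{condition}\label{cond:design}
(i) There is a constant $\rho>0$ such that $\min(n_0,n_1)\geq\rho n$ for all large $n$. (ii) $K$ is fixed, $\bm{S}_{\bm{xx}}$ is non-singular for all large $n$, and $h=\max_i\|\bm{u}_i\|^2\to0$.
\end{condition}

The first lemma records what happens when two units exchange arms. We write $\sum^*$ for a sum over the $n_1n_0$ pairs $(i,j)$ with $Z_i=1$ and $Z_j=0$.

\begin{lemma}\label{lem:swap}
Let $\bm{v}_1,\dots,\bm{v}_n$ be fixed vectors in a Euclidean space, with sum zero. Put $\bm{T}=\sum_{i:Z_i=1}\bm{v}_i$ and $\bm{\Delta}_{ij}=\bm{v}_j-\bm{v}_i$. For every assignment,
\begin{equation}\label{eq:steps}
\sw\bm{\Delta}_{ij}=-n\bm{T},\qquad \sw\|\bm{\Delta}_{ij}\|^2\leq n\sum_i\|\bm{v}_i\|^2.
\end{equation}
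For every real function $f$,
\begin{equation}\label{eq:swap}
\E\sw\bigl\{f(\bm{T}+\bm{\Delta}_{ij})-f(\bm{T})\bigr\}=0.
\end{equation}
In particular, $\E\|\bm{T}\|^2\leq\frac12\sum_i\|\bm{v}_i\|^2$.
\end{lemma}

The last assertion comes from taking $f(\bm{t})=\|\bm{t}\|^2$. Taking instead $f(\bm{t})=\exp(-k\|\bm{t}\|^2/2)$, with $k$ a large constant, gives the second lemma.

\begin{lemma}\label{lem:accept}
Under Condition~\ref{cond:design}, $\liminf_{n\to\infty}\Pr(M\leq a)>0$ for every $a>0$.
\end{lemma}

Together the lemmas control all arm means. For any fixed vectors $\bm{v}_i$, the centered totals $n_z(\overline{\bm{v}}_z-\overline{\bm{v}})$ of the two arms differ only in sign. Lemma~\ref{lem:swap}, applied to $\bm{v}_i-\overline{\bm{v}}$, therefore gives for $z=0,1$ and all large $n$
\begin{equation}\label{eq:means}
\E\bigl(\|\overline{\bm{v}}_z-\overline{\bm{v}}\|^2\bigm|\mathcal{A}\bigr)
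\leq\frac{\sum_i\|\bm{v}_i-\overline{\bm{v}}\|^2}{2n_z^2\Pr(\mathcal{A})}
\leq\frac{C}{n^2}\sum_i\|\bm{v}_i-\overline{\bm{v}}\|^2,
\end{equation}
where $C$ depends neither on $n$ nor on the $\bm{v}_i$. This holds under ReM given Condition~\ref{cond:design}, and under CRE given only part (i) of that condition.

\section{Consistency of the Wald Estimator and the Regression Adjustment Estimator}

Both theorems use the following condition on the potential outcomes.

\begin{condition}\label{cond:outcome}
(i) $\liminf_{n\to\infty}p>0$. (ii) Either $\mathbb{S}_{A_0}^2$ and $\mathbb{S}_{A_1}^2$ are bounded, or $\mathbb{S}_{Y_0}^2$ and $\mathbb{S}_{Y_1}^2$ are bounded.
\end{condition}

An estimator may be given any value when its denominator vanishes or a regression defining it is singular. The proofs show that these events have probability tending to zero.

\subsection{The Wald Estimator}

Let $\overline{O}_z$ be the mean of $O_i(z)$ over arm $z$, and let $\widehat{\ITT}_O=\overline{O}_1-\overline{O}_0$. The Wald estimator is $\widehat{\tau}^{Wald}=\widehat{\ITT}_Y/\widehat{\ITT}_W$.

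\begin{theorem}\label{thm:wald}
Suppose that Conditions \ref{cond:design}(i) and \ref{cond:outcome} hold. Then $\widehat{\tau}^{Wald}-\tau=O_p(n^{-1/2})$ under CRE. If Condition~\ref{cond:design}(ii) also holds, the same is true under ReM.
\end{theorem}

This contains Theorem 1 of \citet{Zhong2023a}. That theorem concludes that the error is $o_p(1)$ under CRE, assuming that $n_1/n$ converges in $(0,1)$, that $\liminf p>0$, and that $\mathbb{S}_{Y_0}^2$, $\mathbb{S}_{Y_1}^2$ and $\ITT_Y$ are bounded above.

\subsection{The Regression Adjustment Estimator}

Let $\widehat{\mu}_{O,z}$ be the intercept in the least squares regression of $O_i(z)$ on $1$ and $\bm{x}_i-\overline{\bm{x}}$ within arm $z$, and let $\widehat{\ITT}_O^{adj}=\widehat{\mu}_{O,1}-\widehat{\mu}_{O,0}$. This is the coefficient of $Z_i$ in the fully interacted regression of \citet{Lin2013}, because that regression fits a separate affine function in each arm. The regression adjustment estimator is $\widehat{\tau}^{adj}=\widehat{\ITT}_Y^{adj}/\widehat{\ITT}_W^{adj}$.

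\begin{theorem}\label{thm:adj}
Suppose that Conditions \ref{cond:design} and \ref{cond:outcome} hold. Then $\widehat{\tau}^{adj}-\tau=O_p(n^{-1/2})$ under ReM with any threshold $a\in(0,\infty]$.
\end{theorem}

This contains Theorem 2 of \citet{Zhong2023a}, whose conclusion is $\widehat{\tau}^{adj}-\tau=o_p(1)$. Indeed, they assume that $n_1/n$ converges in $(0,1)$, that $\liminf p>0$, and that each $\mathbb{S}_{A_z}^2$ has a finite limit. These give Conditions \ref{cond:design}(i) and \ref{cond:outcome}. They also assume that $\bm{S}_{\bm{xx}}$ has a non-singular limit and that $\max_i\|\bm{x}_i-\overline{\bm{x}}\|^2/n\to0$. These give Condition~\ref{cond:design}(ii), since
\[
h\leq\frac{\max_i\|\bm{x}_i-\overline{\bm{x}}\|^2}{(n-1)\lambda_{\min}(\bm{S}_{\bm{xx}})}.
\]
Their remaining assumptions are not needed. These are the bound on $\ITT_Y$, which \citet{Zhong2024} also drop, the condition $\max_i(A_i(z)-\overline{A}(z))^2/n\to0$, and the convergence of the other second moments.

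\section{Discussion}

The design enters the proofs of the theorems only through \eqref{eq:means}. They therefore apply to any acceptance rule whose probability stays away from zero. Examples are a rule that accepts a fixed fraction of all assignments, and ReM with the factor $n/4$ in $M$ replaced by $n_1n_0/n$, which can only enlarge $\mathcal{A}$.

For a fixed threshold, some condition on the covariates is necessary, even for the Wald estimator. Let $n$ be a multiple of 16, let $n_1=n/2$, and let every unit be a complier with $Y_i(0)=Y_i(1)=y_i$, so that $\tau=0$. Take $y_1=y_2=0$, and let the other $y_i$ be $+1$ and $-1$ in equal numbers. Use one covariate, with $x_1=n/4$ and $x_i=y_i$ for $i>1$. Then $S_{xx}=n/16+(n-2)/(n-1)$, so
\[
M=\{4+o(1)\}\bigl(\widehat{\tau}^{Wald}+Z_1-\tfrac12\bigr)^2.
\]
We get $M=0$ when the treated arm consists of units 1 and 2, $3n/16-1$ units with $y_i=1$, and $5n/16-1$ units with $y_i=-1$. Hence ReM is well defined. But for $a=1/4$ every accepted assignment has $|\widehat{\tau}^{Wald}|\geq1/4-o(1)$, although Conditions \ref{cond:design}(i) and \ref{cond:outcome} hold.

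The lower bound obtained in the proof of Lemma~\ref{lem:accept} is crude, since consistency requires only that it be positive. Normal approximation remains the tool for computing the limiting acceptance probability and for justifying the usual confidence intervals, which we do not treat here.

\section*{Appendix}
\subsection*{Proofs of the Lemmas and Theorems}

\subsubsection*{Proof of Lemma \ref{lem:swap}:}

The $\bm{v}_j$ in the control arm sum to $-\bm{T}$, so $\sum^*\bm{\Delta}_{ij}=-n_1\bm{T}-n_0\bm{T}$. Also $\sum^*\|\bm{\Delta}_{ij}\|^2\leq\sum_{i<j}\|\bm{v}_j-\bm{v}_i\|^2=n\sum_i\|\bm{v}_i\|^2$. This proves \eqref{eq:steps}.

Swapping a treated unit $i$ with a control unit $j$ changes $\bm{T}$ to $\bm{T}+\bm{\Delta}_{ij}$. In the sum over all assignments and all swaps, each term of \eqref{eq:swap} cancels against the term for the reverse swap. This proves \eqref{eq:swap}. For $f(\bm{t})=\|\bm{t}\|^2$, \eqref{eq:swap} and \eqref{eq:steps} give $2n\E\|\bm{T}\|^2=\E\sum^*\|\bm{\Delta}_{ij}\|^2\leq n\sum_i\|\bm{v}_i\|^2$. \done

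\subsubsection*{Proof of Lemma \ref{lem:accept}:}

We may assume that $a<\infty$ and that $n$ is large. Use Lemma~\ref{lem:swap} with $\bm{v}_i=\bm{u}_i$. Since $n_1n_0\geq\rho n^2/2$,
\[
M=\frac{n(n-1)}{4}\Bigl(\frac{n}{n_1n_0}\Bigr)^2\|\bm{T}\|^2\leq\frac{\|\bm{T}\|^2}{\rho^2}.
\]
It thus suffices to bound $\Pr(\|\bm{T}\|^2\leq b)$ from below, where $b=\rho^2a$.

Put $k=(K+1)/(\rho b)$ and $f(\bm{t})=\exp(-k\|\bm{t}\|^2/2)$. This function does not depend on $n$, and its third derivatives are bounded on $\mathbb{R}^K$. Hence, uniformly in $\bm{t}$ and $\bm{\Delta}$,
\begin{equation}\label{eq:taylor}
f(\bm{t}+\bm{\Delta})-f(\bm{t})
=\frac k2f(\bm{t})\bigl\{-2\bm{t}^{\top}\bm{\Delta}+k(\bm{t}^{\top}\bm{\Delta})^2-\|\bm{\Delta}\|^2\bigr\}+O(\|\bm{\Delta}\|^3).
\end{equation}
We set $\bm{t}=\bm{T}$ and $\bm{\Delta}=\bm{\Delta}_{ij}$, and sum over the swaps. By \eqref{eq:std}, \eqref{eq:steps} and $\|\bm{\Delta}_{ij}\|\leq2\sqrt h$,
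\[
\sw\bm{T}^{\top}\bm{\Delta}_{ij}\leq0,\qquad
\sw\|\bm{\Delta}_{ij}\|^2\leq nK,\qquad
\sw\|\bm{\Delta}_{ij}\|^3\leq2nK\sqrt h.
\]
Expanding the remaining square and using \eqref{eq:std} gives
\[
\sw(\bm{T}^{\top}\bm{\Delta}_{ij})^2
=n_0\sum_{i:Z_i=1}(\bm{T}^{\top}\bm{u}_i)^2+n_1\sum_{j:Z_j=0}(\bm{T}^{\top}\bm{u}_j)^2+2\|\bm{T}\|^4
\geq\rho n\|\bm{T}\|^2.
\]
These four bounds hold for every assignment. By \eqref{eq:swap}, the summed left side of \eqref{eq:taylor} has mean zero. Dividing by $kn/2$, we obtain
\begin{equation}\label{eq:key}
\E\bigl\{f(\bm{T})(k\rho\|\bm{T}\|^2-K)\bigr\}\leq O(\sqrt h).
\end{equation}

Because $k\rho b=K+1$ and $0<f\leq1$, the quantity in braces is at least $f(\bm{T})$ when $\|\bm{T}\|^2>b$, and at least $f(\bm{T})-(K+1)$ otherwise. Therefore \eqref{eq:key} yields
\[
(K+1)\Pr(\|\bm{T}\|^2\leq b)\geq\E f(\bm{T})-O(\sqrt h)\geq e^{-kK/4}-O(\sqrt h).
\]
The last step is Jensen's inequality, with $\E\|\bm{T}\|^2\leq K/2$ from Lemma~\ref{lem:swap}. Since $h\to0$, the lemma follows. \done

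\subsubsection*{Proof of Theorem \ref{thm:wald}:}

We first check that $\mathbb{S}_{A_z}$ is bounded under the second alternative of Condition~\ref{cond:outcome}(ii) as well. The differences $d_i=Y_i(1)-Y_i(0)$ have mean $p\tau$, and
\[
p|\tau|\,|W_i(z)-z|\leq|d_i-p\tau|,
\]
because $W_i(z)=z$ for compliers and $d_i=0$ for all other units. Summing squares gives $p|\tau|\mathbb{S}_{W_z}\leq\mathbb{S}_{Y_0}+\mathbb{S}_{Y_1}$, and so $\mathbb{S}_{A_z}\leq\mathbb{S}_{Y_z}+(\mathbb{S}_{Y_0}+\mathbb{S}_{Y_1})/p$.

As $W$ is binary, $\mathbb{S}_{W_z}$ is bounded too. Hence \eqref{eq:means} and Markov's inequality give, under either design,
\begin{equation}\label{eq:arm}
\overline{O}_z=\overline{O}(z)+O_p(n^{-1/2})\qquad\text{for }O\in\{A,W\},\ z\in\{0,1\}.
\end{equation}
Since $\widehat{\ITT}_O$ is linear in $O$, $\ITT_A=0$ and $\liminf p>0$,
\begin{equation}\label{eq:ratio}
\widehat{\tau}^{Wald}-\tau=\frac{\widehat{\ITT}_A}{\widehat{\ITT}_W}=\frac{O_p(n^{-1/2})}{p+O_p(n^{-1/2})}=O_p(n^{-1/2}).
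\end{equation}
This proves the theorem. \done

\subsubsection*{Proof of Theorem \ref{thm:adj}:}

An invertible linear change of the regressors $\bm{x}_i-\overline{\bm{x}}$ leaves the intercepts unchanged, so we may regress on $\bm{\xi}_i=\sqrt n\,\bm{u}_i$. By \eqref{eq:std}, the $\bm{\xi}_i$ have mean $\bm{0}$, the matrices $\bm{\xi}_i\bm{\xi}_i^{\top}$ have mean $\bm{I}_K$, and
\[
\sum_i\|\bm{\xi}_i\|^2=nK,\qquad
\sum_i\|\bm{\xi}_i\bm{\xi}_i^{\top}-\bm{I}_K\|_F^2\leq\sum_i\|\bm{\xi}_i\|^4\leq n^2hK,
\]
where $\|\cdot\|_F$ is the Frobenius norm. Applying \eqref{eq:means} to these vectors and to these matrices gives
\[
\overline{\bm{\xi}}_z=O_p(n^{-1/2}),\qquad
\bm{\Sigma}_z:=\frac1{n_z}\sum_{i:Z_i=z}\bm{\xi}_i\bm{\xi}_i^{\top}-\overline{\bm{\xi}}_z\overline{\bm{\xi}}_z^{\top}=\bm{I}_K+o_p(1).
\]
Thus, with probability tending to one, $\lambda_{\min}(\bm{\Sigma}_z)\geq1/2$ in both arms, and the regressions are non-singular.

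On this event, let $\widehat{\bm{\beta}}$ be the slope in arm $z$ for $O\in\{A,W\}$. The variance of the fitted values is at most that of the responses, so
\[
\frac12\|\widehat{\bm{\beta}}\|^2\leq\widehat{\bm{\beta}}^{\top}\bm{\Sigma}_z\widehat{\bm{\beta}}
\leq\frac1{n_z}\sum_{i:Z_i=z}\bigl(O_i(z)-\overline{O}(z)\bigr)^2\leq\frac{\mathbb{S}_{O_z}^2}{\rho}=O(1).
\]
Together with \eqref{eq:arm}, this gives
\[
\widehat{\mu}_{O,z}=\overline{O}_z-\widehat{\bm{\beta}}^{\top}\overline{\bm{\xi}}_z=\overline{O}(z)+O_p(n^{-1/2}).
\]
Least squares is linear in the response, so \eqref{eq:ratio} holds with $\widehat{\tau}^{adj}$ and $\widehat{\ITT}^{adj}$ in place of $\widehat{\tau}^{Wald}$ and $\widehat{\ITT}$. \done

\end{document}
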